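\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rcl}{\rho_{\mathrm{cl}}}

\begin{document}

\title{Periodic Neural Codes and the Distance to Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The periodic code on $k+m$ neurons consists of the cyclic shifts of a word with $k$ active neurons followed by $m$ silent ones. Brown and Curto showed that for $k\le m$ it can be made convex by adding codewords with one error each, and that $m$ errors are always enough. We study the least number $\rho(k,m)$ of errors per codeword that suffices. We find that $\rho(k,m)=1$ for $2\le k\le m+1$, while $\rho(k,m)\ge 2m/5$ for every $k\ge m+2$. For all $k>m$ we determine $m-\rho(k,m)$ up to an absolute constant factor and rounding: it has order $m\varphi^{-k/m}$, where $\varphi$ is the golden ratio. If receptive fields are closed instead of open, the same law holds, up to a bounded additive error, with $\sqrt2$ in place of $\varphi$. The difference comes from an obstruction to open convexity that forces a code to contain a cube of codewords.
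\end{abstract}

\section{Introduction}
A neural code is \emph{convex} if its codewords are the firing patterns of neurons with open convex receptive fields \cite{Ring}. Convexity can fail because of a local obstruction, which is detected by a link in the simplicial complex of the code \cite{CurtoConvex,Cruz}. It can also fail for geometric reasons, and these depend on whether receptive fields are taken to be open \cite{LSW,Jeffs,Wheels} or closed \cite{Cruz,Chan}. Such criteria examine one code at a time. They do not say how far a code is from being convex.

Brown and Curto \cite{BC} introduced \emph{periodic codes} to model the bands of activity in the auditory brainstem of the barn owl, and proposed noise as a source of the codewords needed for convexity. They defined a \emph{Hamming distance $d$ convex completion} of a code, in which each added word differs from an original word in at most $d$ places. For the code $C_{k,m}(k+m)$, with $k$ active and $m$ silent neurons, they showed that $d=1$ works when $k\le m$. For general $k$ they observed that $d=m$ works, by adding the all-ones word, and that $d=k-1$ works, by adding all nonempty faces. We ask for the least $d$ that works, which we call $\rho(k,m)$. To our knowledge this quantity has not been studied. A lower bound must account for every simplicial complex that the errors can create, so it cannot be read off from the mandatory codewords of the original code.

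We have three main results. First, $\rho$ jumps as the density passes one half (Theorem~\ref{jump}). It equals $1$ for $2\le k\le m+1$, but at $k=m+2$ it lies between $2m/5$ and $m/2+2$. Second, for $k>m$ we show that
\[
\left\lfloor \frac{2m}{F_{r+5}}\right\rfloor\le m-\rho(k,m)\le\frac{2m}{F_{r-1}},\qquad r=\lceil k/m\rceil,
\]
where $F_j$ is the $j$th Fibonacci number (Theorem~\ref{fib}). Third, for closed receptive fields we prove similar bounds with powers of $\sqrt2$ replacing the Fibonacci numbers (Theorem~\ref{closed}). That rate is also the one obtained by requiring only the absence of local obstructions, so the golden ratio reflects the geometry of open convex sets.

Section 2 fixes notation and poses the problem. Section 3 establishes the jump by a winding number argument. Section 4 proves the Fibonacci bounds, using an obstruction (Lemma~\ref{cube}) that is not limited to periodic codes. Section 5 treats closed receptive fields, and then estimates the number of added codewords and solves one family of longer periodic codes exactly.

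\section{Convex completions of periodic codes}
We describe codewords by their silent neurons, since this makes both the constructions and the obstructions easier to state.

\subsection{Basic definitions}
We index $n$ neurons by $\Z_n$ and identify a codeword with its set of active neurons. The complement of a codeword of $C$ is a \emph{silent set} of $C$. The subsets of codewords form the simplicial complex $\Delta(C)$.

Let $X$ be a subset of a Euclidean space, and let $U_j\subseteq X$ for $j\in\Z_n$. For a point $x$ of the Euclidean space, put
\[
S(x)=\{j\in\Z_n\mid x\notin U_j\}.
\]
The sets $U_j$ \emph{realize} the code whose silent sets are the $S(x)$ with $x\in X$. A code is \emph{convex} if it can be realized by open convex sets, and \emph{closed convex} if it can be realized by closed convex sets. We do not require $X$ to be convex, so, as in \cite{BC}, a code is never forced to contain the all-zeros word. Any $S(x)$ other than $\Z_n$ is a silent set of the code, because $x$ then lies in some $U_j$. The next lemma is immediate from the definitions.

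\begin{lemma}\label{basic}
Consider a realization by convex sets.
\begin{enumerate}
\item If $x$ is in the convex hull of $p_1,\dots,p_h$, then $S(x)\subseteq S(p_1)\cup\dots\cup S(p_h)$.
\item If the sets are open, then $S(y)\subseteq S(x)$ for all $y$ near $x$. If they are closed, then $S(y)\supseteq S(x)$ for all $y$ near $x$.
\end{enumerate}
\end{lemma}

A code $C$ has \emph{no local obstructions} if it contains every nonempty face of $\Delta(C)$ whose link is non-contractible. We use three published results.

\begin{lemma}[{\cite[Theorems 1.2 and 1.3, Proposition 2.6]{Cruz}}]\label{known}
Let $C$ be a code.
\begin{enumerate}
\item If every intersection of maximal codewords of $C$ is in $C$, then $C$ is convex and closed convex.
\item If $C$ is convex and $C\subseteq C'\subseteq\Delta(C)$, then $C'$ is convex.
\item If $C$ is convex or closed convex, then it has no local obstructions.
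\end{enumerate}
\end{lemma}

\subsection{The completion distance}
Let $k,m\ge1$. Except in Proposition~\ref{long}, our periodic codes have length $n=k+m$. We write $[a,b]$ for the image of $\{a,\dots,b\}$ in $\Z_n$, and call $I_i=[i,i+m-1]$ a \emph{window}. The \emph{periodic code} $C_{k,m}=C_{k,m}(k+m)$ is the code whose silent sets are the $n$ windows.

\begin{definition}
Following \cite[Section 4.2]{BC}, a \emph{Hamming distance $d$ convex completion} of $C$ is a convex code $\widehat C\supseteq C$ each of whose words is within Hamming distance $d$ of a word of $C$. The \emph{completion distance} $\rho(k,m)$ is the least $d$ for which $C_{k,m}$ has such a completion. We define $\rcl(k,m)$ in the same way, with $\widehat C$ closed convex.
\end{definition}

Adding the all-ones word gives $\rho(k,m)\le m$ and $\rcl(k,m)\le m$, by Lemma~\ref{known}(1). To measure the saving over this bound, define the \emph{margin} of $S\subseteq\Z_n$ to be
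\[
\max_i\ \bigl(|S\cap I_i|-|S\setminus I_i|\bigr).
\]
Since $|S\mathbin{\triangle}I_i|=m-|S\cap I_i|+|S\setminus I_i|$, a word is within distance $m-t$ of $C_{k,m}$ exactly when its silent set has margin at least $t$. The all-ones word has empty silent set and margin $0$.

\bigskip
\textbf{Question 1.} How dense can a periodic code be if a bounded number of errors per codeword is to make it convex?

\bigskip
\textbf{Question 2.} Beyond that density, how much can be saved over the all-ones completion?

\section{The jump at half density}
We begin with Question 1. Although $C_{k,m}$ changes very little when $k$ increases by one, its completion distance can change by a fixed fraction of the number of neurons.

\subsection{The completion distance near half density}

\begin{theorem}\label{jump}
Let $m\ge1$.
\begin{enumerate}
\item If $2\le k\le m+1$, then $\rho(k,m)=1$.
\item If $k\ge m+2$, then
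\[
\min\left\{\frac{k+m}{5},\frac m2\right\}\le\rho(k,m)\le\left\lfloor\frac k2\right\rfloor+1.
\]
\end{enumerate}
\end{theorem}

For example, $\rho(1001,1000)=1$, while $401\le\rho(1002,1000)\le502$. The location of the jump has a topological explanation. By a theorem of Adamaszek, Adams, Frick, Peterson, and Previte-Johnson \cite[Theorem 3.6]{Arcs}, the complex $\Delta(C_{k,m})$ is homotopy equivalent to a circle for $2\le k\le m+1$ and is simply connected for $k\ge m+2$. We will see that a completion with few errors would let us read an angle from each codeword, and that this would prevent the circle from being filled in.

The second part of the theorem splits into two propositions.

\begin{proposition}\label{winding}
If $k\ge m+2$, then $\rho(k,m)$ and $\rcl(k,m)$ are at least $\min\{n/5,m/2\}$.
\end{proposition}

\begin{proposition}\label{planar}
If $k\ge m+2$, then $\rho(k,m)\le\lfloor k/2\rfloor+1$.
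\end{proposition}

\begin{proof}[Proof of Theorem~\ref{jump}]
Only part 1 remains, and for $k\le m$ it is proved in \cite[Section 3.3]{BC}. Let $k=m+1$. In a convex realization of $C_{k,m}$, consider a segment joining points with silent sets $I_0$ and $I_1$. Along it, $S(x)\subseteq I_0\cup I_1\ne\Z_n$, so $S(x)$ is a window. Distinct windows are incomparable, so $S(x)$ is locally constant by Lemma~\ref{basic}, a contradiction. Hence $\rho(k,m)\ge1$.

Now take $X=\R^2\setminus\{0\}$, and let $U_j$ be the open half-plane of vectors having positive inner product with $(\cos\frac{2\pi j}{n},\sin\frac{2\pi j}{n})$. As $n=2m+1$, every silent set consists of $m$ or $m+1$ consecutive neurons, and every window occurs. Thus $\rho(k,m)=1$. (For $m=2$ this is, apart from the all-zeros word, the code C15 of \cite{GP}.)
\end{proof}

\subsubsection*{Biological relevance}
For $2\le k\le m$, the convex closure can arise in polynomially many trials if active neurons fail at rate $1/k$ \cite[Section 4]{BC}. Brown and Curto also ask how likely a code is to become convex when silent neurons may fire. Theorem~\ref{jump} gives a bound for slightly denser codes. Suppose that $m+2\le k\le 3m/2$, and that on each trial the neurons err independently, in either direction, with probabilities at most $\varepsilon<1/5$. The original and received words can form a convex code only if some trial has at least $n/5$ errors. By Hoeffding's inequality, the chance of this in $N$ trials is at most $N\exp(-2n(1/5-\varepsilon)^2)$.

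\subsection{Proof of Propositions~\ref{winding} and \ref{planar}}

\subsubsection*{Proof of Proposition~\ref{winding}}
We use the fact, familiar from Vietoris--Rips complexes of the circle \cite{AA}, that a triangle of small perimeter cannot wind around a circle.

\begin{proof}
Suppose $\widehat C$ is a convex or closed convex completion at distance $d$, where $2d<m$ and $5d<n$. For each silent set $S$ of $\widehat C$, choose $\theta(S)\in\Z_n$ with $|S\mathbin{\triangle}I_{\theta(S)}|\le d$, taking $\theta(I_i)=i$.

Since $n>2m$, the number $|I_a\setminus I_b|$ is the smaller of $m$ and the cyclic distance from $a$ to $b$. If $S\subseteq S'$ are silent sets, then
\begin{equation}\label{step}
|I_{\theta(S)}\setminus I_{\theta(S')}|\le|I_{\theta(S)}\setminus S|+|S'\setminus I_{\theta(S')}|\le2d<m,
\end{equation}
so the left side is the cyclic distance from $\theta(S)$ to $\theta(S')$. For comparable silent sets $S,S'$, we may therefore define $\delta(S,S')$ to be the unique integer of absolute value less than $n/2$ that is congruent to $\theta(S')-\theta(S)$. Note that $\delta(S',S)=-\delta(S,S')$.

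Let $S_0\subseteq S_1\subseteq S_2$ be silent sets. When we add the bounds \eqref{step} for $(S_0,S_1)$ and $(S_1,S_2)$, the two terms involving $S_1$ sum to $|S_1\mathbin{\triangle}I_{\theta(S_1)}|\le d$. Hence $|\delta(S_0,S_1)|+|\delta(S_1,S_2)|\le3d$, and also $|\delta(S_2,S_0)|\le2d$. A multiple of $n$ of absolute value at most $5d$ is zero, so
\begin{equation}\label{cocycle}
\delta(S_0,S_1)+\delta(S_1,S_2)+\delta(S_2,S_0)=0.
\end{equation}

Fix a realization of $\widehat C$ and points $p_i$ with $S(p_i)=I_i$. Let $P$ be a convex polygon with corners $v_0,\dots,v_{n-1}$ and $v_n=v_0$. Let $f$ be the map on $P$ that sends $v_i$ to $p_i$ and is affine on each triangle $v_0v_iv_{i+1}$. Put $S_x=S(f(x))$. On such a triangle $S_x\subseteq I_0\cup I_i\cup I_{i+1}$, which has at most $2m+1<n$ elements. So $S_x$ is a silent set of $\widehat C$ for every $x\in P$.

By Lemma~\ref{basic}, each $x\in P$ has an $\varepsilon_x>0$ such that $S_y$ is comparable with $S_x$ whenever $y\in P$ and $|y-x|<2\varepsilon_x$. Shrink $\varepsilon_x$ so that the open ball $O_x$ of radius $\varepsilon_x$ about $x$ meets only those sides of $P$ that contain $x$. If $O_x$ meets $O_y$, then $|x-y|<2\max\{\varepsilon_x,\varepsilon_y\}$, and so $S_x$ and $S_y$ are comparable.

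Triangulate $P$ so finely that the closed star of each vertex $v$ lies in some ball $O_{x(v)}$, and label $v$ by $S_{x(v)}$. The labels of any small triangle are pairwise comparable and thus form a chain. Summing \eqref{cocycle} over the coherently oriented triangles shows that the sum of $\delta$ around the boundary of $P$ is zero.

We now compute this sum directly. If $v$ lies on the side $v_iv_{i+1}$, then so does $x(v)$, and the label $S$ of $v$ is contained in $I_i\cup I_{i+1}$. At most $d<m$ elements of $I_{\theta(S)}$ lie outside this arc, so $\theta(S)$ is represented by an integer between $i-d$ and $i+1+d$. Two such integers differ by at most $2d+1\le m<n/2$. Along this side, $\delta$ is therefore the difference of these representatives. The corners are labeled $I_i$ and $I_{i+1}$, so the side contributes $1$. The boundary sum is $n$, a contradiction.
\end{proof}

\subsubsection*{Proof of Proposition~\ref{planar}}
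We transfer silence from one short arc to another, one neuron at a time, and use a third arc for the remaining windows.

\begin{proof}
Let $t=m-\lfloor k/2\rfloor-1$. Since $\rho(k,m)\le m$, we may assume $t\ge1$. We have $2t\le2m-k-1<m$. Consequently the arcs
\[
L=[1,t],\qquad R=[m,m+t-1],\qquad M=[2m-t,2m-1]
\]
are disjoint, with $R\cup M\subseteq I_m$ and $M\cup L\subseteq I_{2m-t}$. Inside $X=\{(x,y)\in\R^2\mid y>-1/2\}$, define
\[
U_i=\{x+y>i\},\qquad U_{m-1+i}=\{x-y<i\}\qquad(1\le i\le t).
\]
Let $U_j=\{y<0\}$ for $j\in M$, and $U_j=X$ for all other $j$.

Suppose $y<0$. For each $1\le i\le t$, at least one of the neurons $i$ and $m-1+i$ is silent, so $|S(x,y)|\ge t$. If no neuron of $L$ is silent, then $S(x,y)=R$. Otherwise, let $i$ be the first silent neuron of $L$. Then $i+1\ge x+y+1>x-y$, which gives $S(x,y)\subseteq I_i$. In both cases the margin is at least $t$.

Suppose $y\ge0$. Then $S(x,y)=M\cup L'\cup R'$ with $L'\subseteq L$ and $R'\subseteq R$. The windows $I_m$ and $I_{2m-t}$ show that the margin is at least $t+\bigl||L'|-|R'|\bigr|\ge t$.

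Finally, every window contains a silent set. We have $S(i,-1/4)\subseteq I_i$ for $1\le i\le t$. The sets $R$, $M$, and $L$ occur at $(t+1,-1/4)$, $(0,t+1)$, and $(0,-1/4)$. They lie in $I_i$ for $t\le i\le m$, for $m\le i\le2m-t$, and for $2m-t\le i\le n+1$, respectively. By Lemma~\ref{known}(2), adding the words of $C_{k,m}$ gives a convex completion at distance $m-t$.
\end{proof}

\section{Dense periodic codes and Fibonacci numbers}
We turn to Question 2. From now on $k>m$, and we set
\[
r=\lceil k/m\rceil,\qquad B_i=I_{im}\quad(0\le i\le r-1).
\]
We call the $B_i$ \emph{blocks}. Since $rm<n\le(r+1)m$, the blocks are disjoint and their union omits a neuron. A window cannot properly contain a block. Hence the blocks that meet a given window are among some pair $B_i,B_{i+1}$, with indices taken modulo $r$.

\subsection{The completion distance of a dense periodic code}
Let $F_1=F_2=1$ and $F_{j+2}=F_{j+1}+F_j$, and let $\varphi=(1+\sqrt5)/2$. Recall that $F_1+\dots+F_j=F_{j+2}-1$.

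\begin{theorem}\label{fib}
For $k>m\ge1$ and $r=\lceil k/m\rceil$,
\[
\left\lfloor \frac{2m}{F_{r+5}}\right\rfloor\le m-\rho(k,m)\le\frac{2m}{F_{r-1}}.
\]
In particular, $\rho(k,m)<m$ if $k\le m(\log_\varphi m-4)$, and $\rho(k,m)=m$ if $k\ge m(\log_\varphi m+5)$.
\end{theorem}

As an example, take $m=17$ and $k=68$. Our construction places seven arcs of lengths $1,1,2,3,5,8,13$ around the circle and adds their unions as silent sets. This gives a completion at distance $16$. The two inequalities of the theorem come from the following propositions.

\begin{proposition}\label{fibConstruction}
Some convex code containing $C_{k,m}$ has all margins at least $\lfloor2m/F_{r+5}\rfloor$ and has fewer than $2^{r+3}$ additional words.
\end{proposition}

\begin{proposition}\label{fibBound}
If a convex code contains $C_{k,m}$ and has all margins at least $t\ge1$, then $F_{r-1}t\le2m$.
\end{proposition}

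\begin{proof}[Proof of Theorem~\ref{fib}]
The number $m-\rho(k,m)$ is the largest $t$ for which some convex code containing $C_{k,m}$ has all margins at least $t$. The propositions therefore give the two inequalities. The last sentence follows from $\varphi^{j-2}\le F_j\le\varphi^{j-1}$, from $\varphi<2<\varphi^2$, and from $k/m\le r<k/m+1$.
\end{proof}

\subsection{Proof of Propositions~\ref{fibConstruction} and \ref{fibBound}}

\subsubsection*{Proof of Proposition~\ref{fibConstruction}}
Each arc in the construction shares a window with its predecessor, so it only has to outweigh the arcs that come before that one.

\begin{proof}
Let $t=\lfloor2m/F_{r+5}\rfloor$ and $s=r+3$. If $t=0$, add the all-ones word. Otherwise, set $c_0=0$ and, for $1\le i\le s$,
\[
a_i=F_it,\qquad c_i=c_{i-1}+m-a_i,\qquad G_i=[c_i,c_i+a_i-1].
\]
Here $a_i<m$ because $F_{s+2}>2F_s$. The arc $G_i$ lies in $I_c$ whenever $c_{i-1}\le c\le c_i$. Moreover,
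\[
c_s=sm-(F_{s+2}-1)t\ge(r+1)m\ge n,
\]
so every window contains some $G_i$.

Let $\widehat C$ be the code whose silent sets are the windows and the unions of one or more $G_i$. Its inclusion-minimal silent sets are among the $G_i$, so it is convex by Lemma~\ref{known}(1). Let $S$ be one of the unions, and let $j$ be the largest index used. The window $I=I_{c_{j-1}}$ contains $G_j$, and it contains $G_{j-1}$ if $j\ge2$. Therefore
\[
|S\cap I|-|S\setminus I|\ge F_jt-\sum_{i\le j-2}F_it=t.\qedhere
\]
\end{proof}

\subsubsection*{Proof of Proposition~\ref{fibBound}}
In the construction above, the arcs can be switched on and off independently. We first show that open convexity forces a similar structure. We use the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma \cite{KKM}: if closed sets $Z_i$ are indexed by the vertices of a simplex, and each face is covered by the sets belonging to its vertices, then all the $Z_i$ have a common point. Openness enters through the fact that an open convex set contains the open segment from any of its points to any point of its closure. The same fact underlies the sunflower arguments of \cite{LSW,Jeffs}.

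\begin{lemma}\label{cube}
Let $C$ be any convex code that does not contain the all-ones word. Let $B_0,\dots,B_{r-1}$ be pairwise disjoint silent sets of $C$ whose union omits some neuron. Then there are sets $D_i\subseteq A_i\subseteq B_i$ such that:
\begin{enumerate}
\item each $A_i$ is nonempty, and $|D_j|\le|A_i|$ for all $i$ and $j$;
\item for every nonempty $T\subseteq\{0,\dots,r-1\}$, the set
\[
S_T=\bigcup_{i\in T}A_i\ \cup\ \bigcup_{i\notin T}D_i
\]
is a silent set of $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose points $p_i$ in a realization with $S(p_i)=B_i$. Let $\Sigma$ be a simplex with vertices indexed by $0,\dots,r-1$, and let $\Sigma_T$ be its face with vertex set $T$. Pull the receptive fields back along the affine map sending vertex $i$ to $p_i$. We may then regard the $U_j$ as open convex subsets of the affine span of $\Sigma$. By Lemma~\ref{basic},
\begin{equation}\label{face}
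S(x)\subseteq\bigcup_{i\in T}B_i\qquad\text{for }x\in\Sigma_T.
\end{equation}
In particular, for every $x\in\Sigma$ the set $S(x)$ is a silent set of $C$, and so it is nonempty.

Let $Y_i$ be the set of $x\in\Sigma$ with $|S(x)\cap B_i|\ge|S(x)\cap B_j|$ for all $j$. By \eqref{face}, the closures of the $Y_i$ satisfy the hypothesis of the KKM lemma. Let $z$ be a common point of these closures, and define
\[
A_i=S(z)\cap B_i,\qquad D_i=\{j\in B_i\mid z\notin\overline{U_j}\}.
\]
There is a neighborhood $O$ of $z$ in $\Sigma$ such that $D_i\subseteq S(x)\cap B_i\subseteq A_i$ for all $x\in O$ and all $i$. Taking $x\in O\cap Y_i$ gives
\[
|D_j|\le|S(x)\cap B_j|\le|S(x)\cap B_i|\le|A_i|,
\]
and also $A_i\ne\emptyset$, since $S(x)\ne\emptyset$. This proves part 1. Together with \eqref{face}, it shows that $z$ lies in the interior of $\Sigma$.

If $T$ contains every index, then $S_T=S(z)$. Otherwise, $z$ lies strictly between a point $y\in\Sigma_T$ and a point $y'$ of the complementary face. Choose $x\in O$ strictly between $z$ and $y$. We claim that $S(x)=S_T$.

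Let $j\in A_i$ with $i\in T$. Then $y'\in U_j$ by \eqref{face}, while $z\notin U_j$. Since $z$ lies between $y'$ and $x$, we have $x\notin U_j$. Now let $j\in A_i\setminus D_i$ with $i\notin T$. Then $y\in U_j$ and $z\in\overline{U_j}$. Since $U_j$ is open and convex, $x\in U_j$. All other neurons are determined by the condition $x\in O$, and the claim follows.
\end{proof}

The next lemma says that the arc lengths $F_it$ used above have the smallest possible sum. Its proof adapts the pigeonhole bound for sets with distinct subset sums \cite{Erdos}. For a sequence $(a_i)$ and a set of indices $T$, write $a(T)=\sum_{i\in T}a_i$.

\begin{lemma}\label{sums}
Let $a_1,\dots,a_h\ge0$ and $t>0$. Suppose that every nonempty $T\subseteq\{1,\dots,h\}$ has a subset $e$, consisting of one index or two consecutive indices, with $a(e)-a(T\setminus e)\ge t$. Then
\[
a_1+\dots+a_h\ge(F_{h+2}-1)t.
\]
\end{lemma}

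\begin{proof}
There are $F_{h+2}$ sets $J\subseteq\{1,\dots,h\}$ with no two consecutive elements. For each of them, put $\sigma(J)=\sum_{i\in J}(-1)^ia_i$. These numbers lie in an interval of length $a_1+\dots+a_h$, so it suffices to show that any two differ by at least $t$.

Let $J\ne J'$ and $T=J\mathbin{\triangle}J'$. Then $\sigma(J)-\sigma(J')=\sum_{i\in T}\pm a_i$. If $i$ and $i+1$ both belong to $T$, then one lies in $J$ and the other in $J'$, so they have the same sign in this sum. Thus all terms indexed by $e$ have the same sign, and $|\sigma(J)-\sigma(J')|\ge a(e)-a(T\setminus e)\ge t$.
\end{proof}

It remains to account for the sets $D_i$, which cannot be switched off. We do this at the cost of three blocks.

\begin{proof}[Proof of Proposition~\ref{fibBound}]
If $r\le4$, then $F_{r-1}\le2$, and the claim follows from $t\le m$. Let $r\ge5$. Since $t\ge1$, the code does not contain the all-ones word, and we may apply Lemma~\ref{cube} to the blocks. Put $a_i=|A_i|$. Renumber the blocks cyclically so that $b=|D_0|$ is the largest of the $|D_i|$. Then $a_i\ge b$ for all $i$.

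We claim that $a_2,\dots,a_{r-2}$ satisfy the hypothesis of Lemma~\ref{sums}. Let $T\subseteq\{2,\dots,r-2\}$ be nonempty, and put $v_i=|S_T\cap B_i|$. Since $S_T$ has margin at least $t$, there is a pair $e'$ of cyclically consecutive indices with
\begin{equation}\label{pair}
v(e')\ge t+\sum_{i\notin e'}v_i.
\end{equation}

Suppose first that $e'\cap T=\emptyset$. Then \eqref{pair} gives $2b\ge t+a(T)\ge t+b|T|$. This forces $|T|=1$ and $b\ge t$. Hence $a(T)\ge t$, and we take $e=T$.

Otherwise, take $e=e'\cap T$. At most one index of $e'$ lies outside $T$, so $v(e')\le a(e)+b$. The index $0$ belongs to neither $T$ nor $e'$, so the sum in \eqref{pair} is at least $b+a(T\setminus e)$. Thus $a(e)-a(T\setminus e)\ge t$, which proves the claim.

Lemma~\ref{sums} with $h=r-3$ now shows that the silent set $A_0\cup\dots\cup A_{r-1}$ has at least $(F_{r-1}-1)t$ elements. A set of margin at least $t$ has at most $m$ elements inside a suitable window and at most $m-t$ outside it. Therefore $(F_{r-1}-1)t\le2m-t$.
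\end{proof}

\section{Closed receptive fields and local obstructions}
Lemma~\ref{cube} relies on open receptive fields. Here we show that closed receptive fields lead to a different exponential rate.

\subsection{The closed completion distance}

\begin{theorem}\label{closed}
For $k>m\ge1$ and $r=\lceil k/m\rceil$,
\[
\left\lfloor\frac{m}{2^{\lceil r/2\rceil+1}}\right\rfloor-1\le m-\rcl(k,m)\le\frac{m}{2^{\lfloor r/2\rfloor-1}}.
\]
The same bounds hold if completions are only required to have no local obstructions. In particular, $\rcl(k,m)<m$ if $k\le m(2\log_2m-6)$, and $\rcl(k,m)=m$ if $k\ge m(2\log_2m+4)$.
\end{theorem}

Since $\log_\varphi m\approx1.44\log_2m$, for large $m$ there is a range of $k$, of length of order $m\log m$, in which $\rcl(k,m)<\rho(k,m)=m$. Thus no argument based only on local obstructions can prove Theorem~\ref{fib}. Once again we need a construction and a bound.

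\begin{proposition}\label{closedConstruction}
Some closed convex code containing $C_{k,m}$ has all margins at least $\lfloor m/2^{\lceil r/2\rceil+1}\rfloor-1$.
\end{proposition}

\begin{proposition}\label{closedBound}
If a code with no local obstructions contains $C_{k,m}$ and has all margins at least $t\ge1$, then $2^{\lfloor r/2\rfloor-1}t\le m$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{closed}]
By Lemma~\ref{known}(3), both propositions apply to both kinds of completion. The last sentence follows from $k/m\le r<k/m+1$.
\end{proof}

\subsection{Proof of Propositions~\ref{closedConstruction} and \ref{closedBound}}

\subsubsection*{Proof of Proposition~\ref{closedConstruction}}
With closed sets, several copies of the gradual transfer in Proposition~\ref{planar} can run independently.

\begin{proof}
Put $s=\lceil r/2\rceil+1$ and $u=\lfloor m/2^s\rfloor$. If $u\le1$, add the all-ones word. Otherwise, let $a_j=2^{j-1}u$ for $1\le j\le s$, so that $a_1+\dots+a_s\le m-u$. For an integer $c_j$ and $0\le\ell\le a_j$, define
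\[
G_j(\ell)=\{c_j+i\mid\ell<i\le a_j\}\cup\{c_j+m+i\mid1\le i\le\ell\}.
\]
This set has $a_j$ elements and lies in $I_{c_j+\ell+1}$. In addition, $G_j(0)\subseteq I_c$ for $c_j+a_j-m+1\le c\le c_j+1$, and $G_j(a_j)\subseteq I_c$ for $c_j+a_j+1\le c\le c_j+m+1$. So for each $j$, there are $2m-a_j+1$ consecutive values of $c$ for which $I_c$ contains some $G_j(\ell)$. Since
\[
\sum_j(2m-a_j+1)\ge2sm-m\ge(r+1)m\ge n,
\]
we can choose the $c_j$ so that every window contains some $G_j(\ell)$.

Let $X$ be the product of two simplices, with barycentric coordinates $(\alpha_1,\beta_1,\dots,\alpha_s,\beta_s)$ and $(y_c)_{c\in\Z_n}$. Assign inequalities to neurons as follows:
\begin{itemize}
\item for $1\le j\le s$ and $1\le i\le a_j$, assign $\beta_j\ge i\alpha_j$ to neuron $c_j+i$, and $\beta_j\le i\alpha_j$ to neuron $c_j+m+i$;
\item for each $c\in\Z_n$, assign $y_c\le1/2$ to every neuron of $I_c$.
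\end{itemize}
The receptive field of a neuron is the closed convex subset of $X$ on which all of its inequalities hold.

Fix a point of $X$. If $\alpha_j=\beta_j=0$, the inequalities with index $j$ silence no neuron. Otherwise, $\beta_j=i\alpha_j$ for at most one $i$, and they silence a subset of some $G_j(\ell)$ with at least $a_j-1$ elements. Let $G$ be the union of these sets over all $j$. Using the largest $j$ with $(\alpha_j,\beta_j)\ne(0,0)$, we see that $G$ has margin at least
\[
a_j-1-(a_1+\dots+a_{j-1})=u-1.
\]
At most one $y_c$ exceeds $1/2$, so the silent set of our point is $G$ or $G\cup I_c$. The latter has margin at least $m-|G|\ge u$. Finally, each $G_j(\ell)$ occurs as $G$, so taking $y_c=1$ and $G\subseteq I_c$ produces each window.
\end{proof}

\subsubsection*{Proof of Proposition~\ref{closedBound}}
We detect silent sets with Euler characteristics. Given a code $C$, let $f(R)=0$ if $R$ contains a silent set of $C$, and $f(R)=1$ otherwise. Define
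\[
K(S)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}f(R).
\]
These are the coefficients of the $K$-polynomial of the quotient by the monomial ideal that the silent sets generate. The first part of the next lemma is the Euler characteristic form of Hochster's formula \cite{MS}, which was used to find mandatory codewords in \cite{CurtoConvex}.

\begin{lemma}\label{euler}
Let $C$ have no local obstructions and omit the all-ones word.
\begin{enumerate}
\item We have $K(\emptyset)=1$. If $K(S)\ne0$ and $S\ne\emptyset,\Z_n$, then $S$ is a silent set.
\item If $B$ is a silent set and $R\cap B=\emptyset$, then $\sum_{Q\subseteq B}K(R\cup Q)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The empty set is not a silent set, so $K(\emptyset)=1$. Note that $f(R)=0$ exactly when the complement of $R$ is in $\Delta(C)$. If $S\ne\emptyset$ has complement $\sigma$, it follows that
\[
K(S)=-\sum_{\omega\subseteq S,\ \sigma\cup\omega\in\Delta(C)}(-1)^{|\omega|}.
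\]
This is zero if $\sigma\notin\Delta(C)$, and otherwise it is the reduced Euler characteristic of the link of $\sigma$. If it is nonzero, that link is non-contractible, and so $\sigma\in C$ or $\sigma=\emptyset$.

2. M\"obius inversion over the subsets of $B$ shows that the sum equals $\sum_{R'\subseteq R}(-1)^{|R\setminus R'|}f(R'\cup B)$. Every term vanishes.
\end{proof}

For a vector $v$ of nonnegative integers, write $|v|=\sum v_i$. Given $t\ge1$, call $v$ \emph{$t$-small} if $|v|<t$, and call $i$ a \emph{$t$-leader} of $v$ if $v_i\ge t+\sum_{j\ne i}v_j$. A vector has at most one $t$-leader, and a $t$-small vector has none.

\begin{lemma}\label{doubling}
Let $h,t\ge1$, and let $\mu:\{0,\dots,w\}^h\to\Z$ sum to zero along every line parallel to a coordinate axis. Suppose that every vector in the support of $\mu$ is $t$-small or has a $t$-leader, and that the sum of $\mu$ over the $t$-small vectors is nonzero. Then $w\ge2^{h-1}t$.
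\end{lemma}

\begin{proof}
The total sum of $\mu$ is zero. Hence there are $i$ and $c$ such that $\mu$ has nonzero sum over the vectors with $t$-leader $i$ and $v_i=c$. Necessarily $t\le c\le w$, which settles the case $h=1$.

For $h>1$, restrict $\mu$ to the slice $v_i=c$ and delete coordinate $i$. No vector in the slice is $t$-small. Those with $t$-leader $i$ become $(t+c)$-small, since their other coordinates sum to at most $c-t$. Those with a different $t$-leader keep it as a $(t+c)$-leader. The restriction therefore satisfies the hypotheses with $h-1$ and $t+c$. By induction, $w\ge2^{h-2}(t+c)\ge2^{h-1}t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{closedBound}]
Let $h=\lfloor r/2\rfloor$. No window meets two of the blocks $B_0,B_2,\dots,B_{2h-2}$. For $v\in\{0,\dots,m\}^h$, let $\mu(v)$ be the sum of $K(S)$ over all subsets $S$ of the union of these blocks that have $v_i$ elements in the $i$th of them for each $i$. By Lemma~\ref{euler}(2), $\mu$ sums to zero along every axis-parallel line. By Lemma~\ref{euler}(1), $\mu(0)=1$, and every other vector in the support comes from a silent set. That set has margin at least $t$, so the vector has a $t$-leader. Lemma~\ref{doubling} gives $m\ge2^{h-1}t$.
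\end{proof}

\subsection{Minimal completions and longer codes}
A completion at a given distance is \emph{minimal} if it has as few words as possible \cite{BC}. At distance $m$ one new word is enough. Lemma~\ref{euler} shows that any saving in distance costs exponentially many words.

\begin{corollary}\label{size}
Let $k>m$ and $m-\lfloor2m/F_{r+5}\rfloor\le d<m$. A minimal Hamming distance $d$ convex completion of $C_{k,m}$ adds at least $2^r-2r-1$ and fewer than $2^{r+3}$ codewords.
\end{corollary}

\begin{proof}
The upper bound is Proposition~\ref{fibConstruction}. For the lower bound, Lemma~\ref{euler}(2) shows that if $K(R)\ne0$ and $R\cap B_i=\emptyset$, then $K(R\cup Q)\ne0$ for some nonempty $Q\subseteq B_i$. Starting from $K(\emptyset)=1$, we obtain, for each nonempty set of blocks, a silent set meeting exactly those blocks. At most $2r$ of these $2^r-1$ sets are windows.
\end{proof}

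The same tools give an exact answer for one family of codes with several periods. In the code $C_{k,1}(q(k+1))$ of \cite{BC}, the silent sets are the $k+1$ residue classes modulo $k+1$, each of size $q$.

\begin{proposition}\label{long}
For $k\ge2$ and $q\ge1$, the least distance at which $C_{k,1}(q(k+1))$ has a convex completion is $q-\lfloor q/2^k\rfloor$. The same holds for closed convex completions.
\end{proposition}

\begin{proof}
Record each set of neurons by the vector of its intersection sizes with the residue classes. For $t\ge1$, a word is within distance $q-t$ of the code exactly when the vector of its silent set has a $t$-leader.

Let $t=\lfloor q/2^k\rfloor$. If $t=0$, add the all-ones word. Otherwise, choose a subset of size $2^it$ in class $i$ for $0\le i\le k$, and add all unions of one or more of these subsets as silent sets. Each union has a $t$-leader, and Lemma~\ref{known}(1) applies.

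Conversely, take a completion at distance $q-t$ for some $t\ge1$, and define $\mu$ on $\{0,\dots,q\}^{k+1}$ as before, using all the classes. Every vector in the support other than $0$ and $(q,\dots,q)$ has a $t$-leader. Since $k\ge2$, no vector $(c,q,\dots,q)$ has a $t$-leader, so the sum along this line gives $\mu(q,\dots,q)=0$. Lemma~\ref{doubling} now gives $q\ge2^kt$.
\end{proof}

\section{Discussion}
For periodic codes on $k+m$ neurons, single errors are enough for convexity up to $k=m+1$. With one more active neuron, errors in a fifth of all neurons are necessary. As the density rises further, the saving over the all-ones completion decays exponentially. It disappears at $k=m\log_\varphi m+O(m)$ for open receptive fields, and at $k=2m\log_2m+O(m)$ for closed ones. This supports the suggestion of \cite{BC} that sparsity is what allows noise to produce convexity, and it applies to false firing as well as to failures to fire.

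We have not found the exact value of $\rho(k,m)$ in general. The two sides of Theorem~\ref{fib} differ by a factor of about $18$ before rounding, and the asymptotic value of $\rho(m+2,m)/m$ is only confined to the interval $[2/5,1/2]$. Proposition~\ref{long} shows that for codes with many periods the base of the exponential is $2$ when $m=1$. It would be interesting to determine this base for each fixed $m\ge2$.

\end{document}
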